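# On the Number of Inevitable Models: A Square-Root Law for the Rashomon Effect

Claude

*Autonomous unpublished manuscript*

***Abstract*—The *Rashomon effect* is the presence of many different models that the data cannot rank. Known limits on ranking two models do not say how many models remain in contention, or whether those models disagree. We study the *Rashomon number*: the length of the shortest list of classifiers, computed from $n$ samples, that contains with probability $3/4$ a classifier within $\epsilon$ of the best loss in a class. The setting is binary classification under 0-1 loss, with a known feature distribution and worst-case labels. Fix $\delta\in(0,1/2)$, and suppose that the class has a large number $N$ of models that pairwise disagree on at least a fraction $r$ of the population. We prove that the Rashomon number exceeds $N^{1/2-\delta}$ whenever $\epsilon\le c_\delta\min\{r,\sqrt{r\log N/n}\}$. It follows that, for every class, the Rashomon number lies between the number of learnable subclasses needed to cover the class and essentially the square root of that number, up to constant factors in $n$ and $\epsilon$. The exponent $1/2$ is optimal in both statements when lists may use classifiers outside the class. For VC dimension $d$, the smallest tolerance that $K$ models can guarantee is, in the worst case, of order $\min\{K^{-1/d},K^{-1/(2d)}\sqrt{d/n}\}$.**

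## I. Introduction

Breiman [1] gave the name *Rashomon effect* to the observation that a dataset often supports many different predictors equally well. The models whose loss is close to the best form the *Rashomon set* [2], [3]. Its members can give conflicting predictions for the same person [4], so it matters whether a better analysis of the data could have narrowed the choice.

Monteiro Paes, Cruz, Calmon, and Diaz [5] made this an information-theoretic question. They showed that $n$ test samples cannot reliably rank two classifiers whose losses are bounded away from 0 and 1 and differ by less than about $1/\sqrt n$. They proposed this resolution as the tolerance defining the Rashomon set. Their bounds involve the model class only through its best loss. The bounds therefore read the same for a class of two nearly identical models and for a class of exponentially many conflicting ones.

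We address the two questions that this leaves. The first is "*How many conflicting models are inevitable?*" We allow the analyst any procedure that returns a list of classifiers, and require only that some entry be nearly optimal. An obvious procedure splits the class into subclasses that are each learnable from $n$ samples and lists one model per subclass. We show that a better procedure can shorten this list to about its square root, and that no procedure can do more, for any class (Theorems 1–3).

The second question is "*Which tolerance can be guaranteed with a budget of $K$ models?*" We determine the worst-case answer for classes of VC dimension $d$, up to universal constants, for all $K$, $n$, and $d$ (Theorem 4). At the pairwise resolution $1/\sqrt n$, with $n\ge d^2$, the worst-case budget is $(\Theta(d))^d$.

**Related work.** Model confidence sets [6], [7] retain the best of finitely many candidates, and Cui and Yang [8] construct inner and outer confidence sets for a Rashomon set. We ask for less, namely one nearly optimal entry, so our lower bounds apply to any set that is guaranteed to retain the best model.

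Two extreme cases of our problem are classical. Without labels, a list is a cover of the class [9]–[11]. With one entry, the problem is agnostic learning [12]. Lists also appear in learning from corrupted data [13] and in list replicability [14], and recent work controls the disagreement between independent training runs [15], [16]. In our problem the data are clean, and the list is long because the sample is too small for the tolerance.

Entropy-based Fano arguments are standard [17]–[19]. With a constant noise level they lose a factor that depends on the diameter of the packing, as Section II explains. To our knowledge, the noise construction that removes this loss is new, as is the square-root law. The construction uses the information-gain accounting for version spaces from [20], [21]. Our upper bound for VC classes uses Talagrand's idea [12] of partitioning a class into pieces of small entropy.

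### A. Setup & notation

A classifier is a measurable map $g:\mathcal X\to\{0,1\}$, and $\mathcal H$ is a nonempty class of classifiers. We fix a distribution $\mu$ on $\mathcal X$, known to the analyst. Let $\mathcal P_\mu$ be the set of all distributions of $(X,Y)\in\mathcal X\times\{0,1\}$ with $X\sim\mu$. The sample $S_n$ consists of $n\ge1$ independent draws from some $P\in\mathcal P_\mu$. We write $L(g)=P(g(X)\ne Y)$ and $L^*=\inf_{h\in\mathcal H}L(h)$.

The disagreement of two classifiers is $\Delta(g,h)=\mu\{g\ne h\}$. A set is *$r$-separated* if distinct members have disagreement at least $r$. The largest size of an $r$-separated subset of $\mathcal H$ is $N(r)$. Logarithms are natural, and $c,C$ denote positive universal constants unless stated otherwise. Procedures may be randomized, and we make the usual measurability assumptions.

**Definition 1** (Good classifiers)**.** For $\epsilon>0$, a classifier $g$ is *$\epsilon$-good* if $L(g)\le L^*+\epsilon$. The *Rashomon set* is the set of $\epsilon$-good members of $\mathcal H$.

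Our $\epsilon$ is a tolerance above the best loss. It corresponds to $\epsilon-\epsilon_0$ in [5].

### B. Overview of Main Results

We count models in two ways, by lists (Section II) and by partitions (Section III). Section IV compares the two counts, and Section V uses them to choose $\epsilon$. All proofs are in the appendices. Our **main contributions** are:

- We prove that every large $r$-separated family of $N$ models forces nearly $\sqrt N$ conflicting entries onto any valid list, at tolerances of order $\min\{r,\sqrt{r\log N/n}\}$.
- We characterize the shortest list, for every $\mathcal H$ and $\mu$, up to a power $2+\delta$ and constant factors in $n$ and $\epsilon$. We show that the power 2 cannot be lowered.
- We find the worst-case trade-off between tolerance, sample size, and list length for VC classes, with no logarithmic gap. Linear classifiers attain it.

## II. Model counting via lists

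**Definition 2** (Rashomon number)**.** The *Rashomon number* $\mathsf K(\mathcal H,n,\epsilon)$ is the least $K$ for which some procedure maps $S_n$ to a list of at most $K$ classifiers such that, for every $P\in\mathcal P_\mu$, the list contains an $\epsilon$-good classifier with probability at least $3/4$. It is infinite if there is no such $K$. The entries need not belong to $\mathcal H$.

The usual way to bound this number from below starts from an $r$-separated set $T\subset\mathcal H$ of size $N$. One hides a model $t\in T$ and lets each label agree with $t$ with probability $(1+b)/2$. If $T$ has diameter $D$, the sample carries information of order $nb^2D$ about $t$, and a wrong model has excess loss at least $br$. Fano's inequality then forces a long list for

$$\epsilon\le c\min\Big\{r,\ r\sqrt{\log N/(nD)}\Big\}. \tag{1}$$

This is weak when $D\gg r$. Passing to a subset of diameter $O(r)$ can discard almost all of the models. For thresholds on $[0,1]$ under the uniform distribution, it leaves $O(1)$ models out of about $1/r$.

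We instead let the noise level depend on both the input and the hidden model. The next result provides noise profiles that carry little information and still penalize every classifier under most hidden models.

**Proposition 1** (Separating weights)**.** *Let $T$ be an $r$-separated set of $N\ge2$ classifiers, and let $\eta\in(0,1)$. There are functions $w_t:\mathcal X\to[0,1]$, $t\in T$, and a set $T_0\subset T$ with $|T_0|\ge(1-\eta)N$, such that*

$$\frac1N\sum_{t\in T}\int w_t^2\,d\mu\le\frac{\eta^2r}{2}, \tag{2}$$

*and, for every classifier $g$,*

$$\Big|\Big\{t\in T_0:\int_{\{g\ne t\}}w_t\,d\mu\le\frac{\eta^3r}{40}\Big\}\Big|\le N^{1/2+\eta}. \tag{3}$$

**Remark 1.** The diameter of $T$ does not appear. To build the weights, we reveal labels of $t$ one at a time. If a fraction $u$ of the surviving models disagrees with $t$ at a point, that point receives weight $\sqrt u$. The information cost is quadratic in the weight, so this choice costs only $u$. It is the source of the exponent $1/2$.

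## III. Model counting via partitions

**Definition 3** (Partition number)**.** A class $\mathcal G$ is *$(n,\epsilon)$-learnable* if $\mathsf K(\mathcal G,n,\epsilon)=1$. The *partition number* $\Pi(\mathcal H,n,\epsilon)$ is the least number of $(n,\epsilon)$-learnable subclasses whose union is $\mathcal H$.

Running a learner for each subclass on the same sample gives

$$\mathsf K(\mathcal H,n,\epsilon)\le\Pi(\mathcal H,n,\epsilon). \tag{4}$$

The partition number can be bounded from packing numbers.

**Proposition 2.** *Let $r>0$, let $J\ge0$ be an integer, and put $r_j=2^{-j}r$. Let $N_0\le\dots\le N_J$ be real numbers with $N_j\ge N(r_j)$, and put $h_j=\log(2^{j+1}N_j/N_0)$. Then $\Pi(\mathcal H,n,\epsilon)\le2N_0$ for*

$$\epsilon=r_J+C\sum_{j=1}^J\Big(\sqrt{\frac{r_jh_j}{n}}+\frac{h_j}{n}\Big).$$

*Each subclass is learned, with probability at least $7/8$, by minimizing the empirical loss over a finite subset of $\mathcal H$.*

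## IV. Rashomon effect inevitability

**List approach.** Our first theorem applies to any procedure that returns a set of classifiers. This includes an empirical Rashomon set whose threshold is chosen from the data.

**Theorem 1** (Inevitability of many conflicting models)**.** *Let $\delta\in(0,1/2)$ and $c_\delta=\delta^3/640$. Suppose that $\mathcal H$ has an $r$-separated subset of size $N\ge2^{8/\delta^2}$, and that*

$$\epsilon\le c_\delta\min\Big\{r,\sqrt{\frac{r\log N}{n}}\Big\}.$$

*For every procedure that maps $S_n$ to a set of classifiers, there is a $P\in\mathcal P_\mu$, with a Bayes classifier in $\mathcal H$, under which the following holds with probability at least $1-\delta$. The returned set either*

1. *contains no $\epsilon$-good classifier, or*
2. *contains more than $N^{1/2-\delta}$ classifiers that pairwise disagree on at least a fraction $c_\delta r$ of the population.*

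*In particular, $\mathsf K(\mathcal H,n,\epsilon)>N^{1/2-\delta}$.*

Compared with (1), the diameter $D$ has been replaced by $r$. If the tolerance shrinks like $1/\sqrt n$, as in [5], the same $r$ and $N$ work for all large $n$. At that resolution, more data reduce neither of the two lower bounds, on the number of models and on their disagreement.

**Partition approach.** Theorem 1 leads to a converse of (4) with no assumption on the class.

**Theorem 2** (Square-root law)**.** *For every $\delta>0$ there is a constant $C_\delta$ such that, for all $\mu$, $\mathcal H$, $n$, and $\epsilon$,*

$$\Pi(\mathcal H,3n,C_\delta\epsilon)\le C_\delta\,\mathsf K(\mathcal H,n,\epsilon)^{2+\delta}.$$

*When the right side is finite, the subclasses can be taken to be $\Delta$-balls in $\mathcal H$ of a common radius.*

A class therefore admits a short list if and only if it is a union of polynomially many learnable classes, up to constant factors in $n$ and $\epsilon$. The quadratic gap between the two counts does occur.

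**Theorem 3** (The exponent is optimal)**.** *Let $\delta>0$ and let $\Lambda\ge1$ be an integer. There are arbitrarily large $N$ for which one can find $\mu$, an $r$-separated class $\mathcal H$ of $N$ models, a sample size $n\ge1/r$, and a tolerance $\epsilon\le\Lambda^{-1}\sqrt{r/n}$, such that*

$$\mathsf K(\mathcal H,n,\epsilon)\le N^{1/2+\delta}\qquad\text{and}\qquad\Pi(\mathcal H,\Lambda n,\Lambda\epsilon)=N.$$

Thus no change of constants allows an exponent above $1/2$ in Theorem 1 or below $2$ in Theorem 2.

In the construction, a model flips the labels of one cell out of $B$, then flips smaller cells inside that one, and so on. A list entry can flip about $\sqrt B$ cells at once, which raises its chance of including the right cell to about $1/\sqrt B$. If the extra flips are costly, their combined signal is detectable, and it helps to locate the enclosing cell. The procedure saves in either case.

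## V. Rashomon parameter selection

Suppose that an analyst can examine $K$ models and wants one of them to be $\epsilon$-good. We now find the tolerances for which this can be promised.

**VC classes.** Define

$$\epsilon_K=\min\Big\{K^{-1/d},\ K^{-1/(2d)}\sqrt{d/n}\Big\}.$$

**Theorem 4.** *For all positive integers $d$, $n$, and $K$:*

1. *Every class of VC dimension at most $d$ satisfies $\mathsf K(\mathcal H,n,C\epsilon_K)\le\Pi(\mathcal H,n,C\epsilon_K)\le K$ under every $\mu$, with a list drawn from $\mathcal H$. If $n\ge 2d$ and $\epsilon_K\ge(d/n)\log(en/d)$, such a list can be computed without knowing $\mu$.*
2. *The class $\{x\mapsto\mathbb 1\{\langle w,x\rangle\ge1\}:w\in\mathbb R^d\}$, which has VC dimension $d$, satisfies $\mathsf K(\mathcal H,n,c\epsilon_K)>K$ under some $\mu$.*

At $K=1$ this is the agnostic rate $\min\{1,\sqrt{d/n}\}$. For $n\le d$ it is Haussler's covering rate $K^{-1/d}$. In the example of part 2, lists gain nothing over partitions beyond a constant factor in $\epsilon$, so both ends of the square-root law are attained.

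For $n\ge d^2$, Theorem 4 places the worst-case Rashomon number at tolerance $1/\sqrt n$ between $(cd)^d$ and $(Cd)^d$. Pairwise indistinguishability is thus a demanding way to set the tolerance, since merely listing one model that meets it can require superexponentially many entries.

**Remark 2.** The lower bound does not need a best loss close to $1/2$. For $\epsilon_0\in(0,1/2]$, it holds over distributions with $L^*\le\epsilon_0$ at tolerance $c\min\{\epsilon_0K^{-1/d},K^{-1/(2d)}\sqrt{\epsilon_0d/n}\}$.

**Nonparametric classes.** For classes with polynomial entropy, our bounds determine the order of $\log\mathsf K$.

**Corollary 1.** *Suppose that $\log N(u)\asymp u^{-p}$ as $u\to0$, where $0<p<1$. If $\epsilon$ and $n\epsilon^2$ are small enough, then*

$$\log\mathsf K(\mathcal H,n,\epsilon)\asymp\min\big\{\epsilon^{-p},\ (n\epsilon^2)^{-p/(1-p)}\big\},$$

*with constants depending only on $p$ and the entropy bounds.*

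## VI. Concluding Remarks and Limitations

We have measured the Rashomon effect by the number of models that no analysis of the data can do without. For every class, this number is polynomially related to the number of learnable pieces in the class, and the optimal exponent in that relation is 2.

The results concern binary classification under 0-1 loss. They are worst-case over the label distribution, and a particular task may need far fewer models. Except where Theorem 4 says otherwise, the upper bounds use knowledge of $\mu$. We have not optimized constants or considered running time. Finally, the lists in Theorem 3 contain classifiers outside $\mathcal H$. Our lower bounds also hold for lists restricted to $\mathcal H$, but we have not determined the optimal exponent for such lists.

## Appendix A. Inevitability by lists

**Lemma 1.** *Let $T\subset\mathcal H$ be finite, and let $\theta_t:\mathcal X\to[0,1]$ for $t\in T$. Define $P_t\in\mathcal P_\mu$ by $P_t(Y=t(x)\mid X=x)=(1+\theta_t(x))/2$. Under $P_t$, the model $t$ is a Bayes classifier, and*

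$$L(g)-L^*=\int_{\{g\ne t\}}\theta_t\,d\mu.$$

*Let $t$ be uniform on $T$, and let $E$ be an event determined by $t$, $S_n$, and independent randomness. Suppose that $E$ has probability at most $q<1$ when the labels in $S_n$ are independent fair coins. Then, when $S_n\sim P_t^n$,*

$$\Pr(E)\le\frac{n\,\mathbb E_t\int\theta_t^2\,d\mu+\log2}{\log(1/q)}.$$

*Proof.* The first claim follows by conditioning on $X$. For the second, $D_{\rm KL}(\mathrm{Ber}(\frac{1+\theta}2)\|\mathrm{Ber}(\frac12))\le\theta^2$, so the divergence between the two joint laws is at most $n\mathbb E_t\int\theta_t^2d\mu$. By data processing, it is at least $\Pr(E)\log(1/q)-\log2$. □

**Lemma 2.** *Let $p$ be a distribution on $\{0,1\}$ with $a=\min_yp(y)>0$, and let $s\in\{0,1\}$. Define $q(s)=\sqrt{p(s)}$ and $q(1-s)=1-\sqrt{p(s)}$. For both values of $y$,*

$$\log\frac{q(y)}{p(y)}\ge\frac12\log\frac1{p(y)}-2\cdot\mathbb 1\{y\ne s\}\sqrt{1-p(y)}\,\log\frac ea.$$

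*Proof.* For $y=s$ there is equality. For $y\ne s$, put $u=1-p(y)$. The left side is $-\log(1+\sqrt u)\ge-\sqrt u$, so it suffices to show that

$$\tfrac12\log\tfrac1{1-u}+\sqrt u\le2\sqrt u\log(e/a).$$

If $u\le1/2$, the left side is at most $u+\sqrt u\le2\sqrt u$. If $u>1/2$, then $a=1-u$ and the left side is at most $\sqrt u\,(\log(1/a)+1)$. □

### A. Proof of Proposition 1

Put $H=\log N$ and $m=\lceil8H/(\eta^2r)\rceil$. Since $r\le1$ and $N\ge2$, we have $m\le10H/(\eta^2r)$.

*An auxiliary experiment.* Draw $t$ uniformly from $T$, and let $V_0=T$. At step $i=1,\dots,m$, let $p_i(y|x)$ be the fraction of $V_{i-1}$ that gives $x$ the label $y$. Set

$$a_i(x)=\min_yp_i(y|x),\qquad\rho_i(x)=\frac1{\log(e/a_i(x))},$$

with $\rho_i(x)=0$ if $a_i(x)=0$. Draw a fresh $X_i\sim\mu$. With probability $\rho_i(X_i)$, reveal $t(X_i)$ and let $V_i$ consist of the members of $V_{i-1}$ with that label. Otherwise let $V_i=V_{i-1}$. Given the points, the decisions to reveal, and the revealed labels, $t$ is uniform on the current set.

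Let $I$ be the set of steps at which a label is revealed. Telescoping gives

$$\sum_{i\in I}\log\frac1{p_i(t(X_i)|X_i)}=\log\frac N{|V_m|}\le H. \tag{5}$$

The binary entropy of $a\le1/2$ is at least $a\log(1/a)+a(1-a)\ge(a/2)\log(e/a)$. Taking expectations in (5) therefore yields

$$\sum_{i=1}^m\mathbb E\int a_i\,d\mu\le2H. \tag{6}$$

If $|V_{i-1}|\ge2$, two independent uniform members of $V_{i-1}$ have mean disagreement at least $r/2$. That mean equals $\int2a_i(1-a_i)d\mu$, so $\int a_id\mu\ge r/4$. The sets $V_i$ decrease, and (6) gives

$$\Pr(|V_m|\ge2)\le\frac{8H}{mr}\le\eta^2.$$

Let $T_0=\{t:\Pr(|V_m|\ge2\mid t)\le\eta\}$. Markov's inequality shows that $|T_0|\ge(1-\eta)N$.

*The weights.* Let $u_i(x)=1-p_i(t(x)|x)$, and define

$$w_t(x)=\frac1m\sum_{i=1}^m\mathbb E\big[\sqrt{u_i(x)}\,\big|\,t\big].$$

Given the history before step $i$, the mean of $u_i(x)$ is $2a_i(x)(1-a_i(x))$. By Jensen's inequality and (6),

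$$\mathbb E_t\int w_t^2\,d\mu\le\frac1m\sum_i\mathbb E\int2a_i\,d\mu\le\frac{4H}m\le\frac{\eta^2r}2.$$

This proves (2).

*Counting.* Fix $g$. Let $q_i(\cdot|x)$ be the distribution in Lemma 2 for $p=p_i(\cdot|x)$ and $s=g(x)$, and put

$$Z=\prod_{i\in I}\frac{q_i(t(X_i)|X_i)}{p_i(t(X_i)|X_i)}.$$

Each revealed label has conditional law $p_i(\cdot|X_i)$. Hence $\mathbb EZ=1$, that is, $\sum_{t\in T}\mathbb E[Z\mid t]=N$. By Lemma 2 and (5),

$$\log Z\ge\frac12\log\frac N{|V_m|}-2\sum_{i\in I}\mathbb 1\{g(X_i)\ne t(X_i)\}\frac{\sqrt{u_i(X_i)}}{\rho_i(X_i)}.$$

Take expectations given $t$. The probability of revealing a label cancels the denominator, and $u_i=0$ wherever $\rho_i=0$. For $t\in T_0$ we obtain

$$\mathbb E[\log Z\mid t]\ge\frac{(1-\eta)H}2-2m\int_{\{g\ne t\}}w_t\,d\mu.$$

If the integral is at most $\eta^3r/40$, the right side is at least $(1/2-\eta)H$. Jensen's inequality then gives $\mathbb E[Z\mid t]\ge N^{1/2-\eta}$. This can hold for at most $N^{1/2+\eta}$ values of $t$, which proves (3). □

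### B. Proof of Theorem 1

Apply Proposition 1 with $\eta=\delta/2$, so that $\eta^3/40=2c_\delta$. Put $H=\log N$ and $b=\min\{1,\sqrt{H/(nr)}\}$. Then $\epsilon\le c_\delta br$. Use the distributions $P_t$ of Lemma 1 with $\theta_t=bw_t$.

We turn the returned set into a list. If alternative 2 holds, the list is empty. Otherwise it is a maximal $c_\delta r$-separated subset of the returned set. In both cases it has at most $N^{1/2-\delta}$ entries.

Suppose that both alternatives fail under $P_t$. Some entry $g$ is then within $c_\delta r$ of an $\epsilon$-good classifier. Since $w_t\le1$,

$$\int_{\{g\ne t\}}w_t\,d\mu\le\epsilon/b+c_\delta r\le2c_\delta r. \tag{7}$$

Let $E$ be the event that $t\in T_0$ and some entry satisfies (7). With fair-coin labels the list is independent of $t$, so (3) bounds the probability of $E$ by $N^{1/2-\delta}N^{1/2+\eta}/N=N^{-\eta}$. By (2), $n\mathbb E_t\int\theta_t^2d\mu\le\eta^2H/2$. Lemma 1 gives

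$$\Pr(E)\le\frac\eta2+\frac{\log2}{\eta H}\le\eta,$$

because $H\ge2\log2/\eta^2$. Also $\Pr(t\notin T_0)\le\eta$. Both alternatives therefore fail with probability at most $\delta$ on average over $t$, and hence for some $t$. □

## Appendix B. Inevitability by partitions

We use Bernstein's inequality in the following form. The average of $n$ i.i.d. variables in $[-1,1]$ with variance at most $v$ is, with probability at least $1-2e^{-\tau}$, within

$$\sqrt{2v\tau/n}+2\tau/n \tag{8}$$

of its mean. The difference between the 0-1 losses of $g$ and $h$ has variance at most $\Delta(g,h)$. We write $\hat L$ for empirical loss.

### A. Proof of Proposition 2

For $0\le j\le J$, choose a maximal $r_j$-separated set $U_j\subset\mathcal H$. For $j\ge1$, give each member of $U_j$ a parent in $U_{j-1}$ within distance $r_{j-1}$. Order $U_J$ so that, at every level, the elements with a common ancestor are consecutive.

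For each $j$, cut this ordering after every $\lceil2^jN_j/N_0\rceil$ consecutive level-$j$ ancestors. Level 0 makes at most $N_0-1$ cuts, and level $j\ge1$ makes at most $2^{-j}N_0$. There are thus at most $2N_0$ pieces. Each piece has one ancestor at level 0 and at most $e^{h_j}$ ancestors at level $j$.

Fix a piece with root $g_0$. For $g$ in the piece, expand $(\hat L-L)(g)-(\hat L-L)(g_0)$ along the ancestors of $g$. There are at most $e^{h_j}$ possible increments at level $j$, each an average of variables with variance at most $2r_j$. Integrating (8) with a union bound gives

$$\mathbb E\max_g\big|(\hat L-L)(g)-(\hat L-L)(g_0)\big|\le C\sum_{j=1}^J\Big(\sqrt{r_jh_j/n}+h_j/n\Big).$$

By Markov's inequality, with probability at least $7/8$, the loss of the empirical minimizer exceeds the best loss in the piece by at most 16 times this bound.

Finally, assign every $h\in\mathcal H$ to a piece containing a point within $r_J$ of $h$. This defines the subclasses and adds at most $r_J$ to the excess loss. □

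### B. Proof of Theorem 2

Assume that $K=\mathsf K(\mathcal H,n,\epsilon)$ is finite. Choose $\delta'\in(0,1/4]$ with $(1/2-\delta')^{-1}\le2+\delta$, and put

$$\kappa=c_{\delta'},\qquad N=\Big\lceil\max\big\{K^{1/(1/2-\delta')},\,2^{8/\delta'^2}\big\}\Big\rceil,\qquad r=\max\Big\{\frac\epsilon\kappa,\frac{n\epsilon^2}{\kappa^2\log N}\Big\}.$$

Then $K\le N^{1/2-\delta'}$ and $\epsilon\le\kappa\min\{r,\sqrt{r\log N/n}\}$. By Theorem 1, $\mathcal H$ has no $r$-separated subset of size $N$. It is therefore covered by fewer than $N\le C_\delta K^{2+\delta}$ balls of the form

$$\mathcal B=\{h\in\mathcal H:\Delta(h,h_0)\le r\}.$$

We show that each ball is learnable. If $r=\epsilon/\kappa$, returning $h_0$ suffices. So assume that $r=n\epsilon^2/(\kappa^2\log N)$. Put $\lambda=\epsilon/r\le\kappa$ and $\lambda'=\lambda/(1-\lambda)$.

Given $P\in\mathcal P_\mu$, replace each label independently by $h_0(X)$ with probability $\lambda$. The modified distribution is in $\mathcal P_\mu$, and its loss function is

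$$(1-\lambda)L(g)+\lambda\Delta(g,h_0).$$

Run the list procedure on two independent modified samples of size $n$. With probability at least $15/16$, one of the at most $2K$ entries, say $g^*$, is $\epsilon$-good for the modified distribution. Comparing it with the members of $\mathcal B$ gives

$$L(g^*)+\lambda'\Delta(g^*,h_0)\le\inf_{\mathcal B}L+\frac{\lambda r+\epsilon}{1-\lambda}\le\inf_{\mathcal B}L+4\epsilon. \tag{9}$$

On a third, unmodified sample, choose the entry $\hat g$ minimizing $\hat L(g)+\lambda'\Delta(g,h_0)/2$. Let $\tau=\log(32K)$, which is at most $\log N$, and let $\xi=3\tau/(\lambda n)$. By (8) and the arithmetic-geometric mean inequality, with probability at least $7/8$ all entries satisfy

$$\big|(\hat L-L)(g)-(\hat L-L)(h_0)\big|\le\frac{\lambda'}2\Delta(g,h_0)+\xi.$$

Applying this to $\hat g$ and to $g^*$ gives

$$L(\hat g)\le L(g^*)+\lambda'\Delta(g^*,h_0)+2\xi.$$

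Moreover, $\xi=3\tau r/(n\epsilon)\le3\epsilon/\kappa^2$. By (9), $L(\hat g)\le\inf_{\mathcal B}L+(4+6/\kappa^2)\epsilon$ with probability at least $13/16$. □

## Appendix C. Optimality of the exponent

We use Feige's inequality [22, Thm. 1]. If $Y_1,\dots,Y_\ell$ are independent and nonnegative, with $\mathbb EY_i\le1$, then for every $z>0$,

$$\Pr\Big(\sum_iY_i<\sum_i\mathbb EY_i+z\Big)\ge\min\Big\{\frac z{1+z},\frac1{13}\Big\}. \tag{10}$$

### A. Proof of Theorem 3

Fix an integer $k\ge\max\{2,11/\delta\}$. The integer $Q$ will be large in terms of $k$ and $\Lambda$.

*The class.* Put $B_j=Q^{k^j}$, so that $B_{j+1}=B_j^k$. Build a rooted tree of height $k$ in which each node of height $j\ge1$ has $k$ *blocks* of $B_j$ children each. Identify a node with the set of leaves below it. Its size is $M_j$, where $M_0=1$ and $M_j=kB_jM_{j-1}$. For $Q\ge k^k$ and $1\le j\le k$,

$$Q\le B_j^{1/k},\qquad M_{j-1}\le B_j^{3/k}. \tag{11}$$

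Define a family $\mathcal F(v)$ of subsets of each node $v$. For a leaf, its only member is the leaf itself. For any other node, its members are the sets

$$v\setminus(A_1\cup\dots\cup A_k),$$

where $A_i\in\mathcal F(u_i)$ and $u_i$ is a child in block $i$. All these sets are nonempty, so different choices give different sets. The size $N_j$ of the family at height $j$ satisfies $N_0=1$ and $N_j=(B_jN_{j-1})^k$. Hence $N_j=B_{j+1}^j$.

Let $\mu$ be uniform on the $M=M_k$ leaves, and let $\mathcal H$ consist of the indicators of the sets in $\mathcal F(\text{root})$. This class has $N=B_{k+1}^k$ members and is $r$-separated with $r=1/M$. Take $n=(k+1)M^2$.

*Estimates.* Put $\nu(A)=\mathbb E[(2Y-1)\mathbb 1_A(X)]$. Since $L(\mathbb 1_A)=P(Y=1)-\nu(A)$, our aim is to maximize $\nu$.

Split the sample into rounds $0,\dots,k$ of $M^2$ points each. Each round estimates $\nu$ by empirical averages on at most $M$ sets, chosen using earlier rounds. Put

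$$\tau=\log(16(k+1)M),\qquad\gamma=8\sqrt{\tau/M^3},\qquad\beta=\gamma/Q.$$

For large $Q$ we have $\tau\le M$. By (8), with probability at least $7/8$, every queried set $A$ is estimated within $\gamma\sqrt{|A|}/2$. Fix a sample for which this holds. The probabilities in the construction below refer to the randomness of the procedure.

Round 0 queries every leaf. Call a leaf *decided* if its estimate exceeds $\gamma/2$ in absolute value. The optimal label of such a leaf is known, and we give it that label in every final list entry. Each entry then does at least as well as any model on the decided leaves. It suffices to compete on the others, so we replace $\nu$ by its restriction to the undecided leaves and restrict later queries accordingly. Now

$$|\nu(A)|\le\gamma|A|\quad\text{for all }A. \tag{12}$$

*The inductive claim.* Put $\nu_j=(-1)^{k-j}\nu$ and $\alpha=1/2+9/k$. Let $e_0=0$ and $e_j=k(e_{j-1}+\beta)$. For each node $v$ of height $j$, we construct a random set $G_v\subset v$ and decide whether to *flag* $v$, so that:

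- (i) A flagged node has a known witness $W_v\subset v$ with $\nu_j(W_v)\ge\gamma$.
- (ii) For each $A\in\mathcal F(v)$, the event $\nu_j(G_v)\ge\nu_j(A)-e_j$ has probability at least $N_j^{-\alpha}$ if $v$ is unflagged, and at least $N_j^{-\alpha}B_{j+1}^{-1/2}$ if $v$ is flagged.

Leaves are unflagged and have $G_v=v$. Now let $v$ have height $j\ge1$, and abbreviate $B=B_j$ and $m=M_{j-1}$.

*Flagging.* For a leaf $x$ in a child $u$ of $v$, let $f(x)=\Pr(x\in G_u)$. This function is determined by earlier rounds. In round $j$, query the nonempty level sets $\{f>z\}$, $0\le z<1$, within each block. Over all nodes of height $j$, there are at most $M$ such sets.

Flag $v$ if one of its sets has estimated $\nu_j$-value at least $2\gamma\sqrt{M_j}$, and take that set as the witness. This ensures (i). If $v$ is unflagged, each level set has $\nu_j$-value at most $3\gamma\sqrt{M_j}$. Integrating over $z$ and using $\nu_{j-1}=-\nu_j$, we get, in every block of an unflagged node,

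$$\sum_{u\text{ in the block}}\mathbb E\,\nu_{j-1}(G_u)\ge-3\gamma\sqrt{M_j}\ge-3\gamma m\sqrt{kB}. \tag{13}$$

*The random set.* Independently in each block, form a set $R$ by choosing one of four rules uniformly:

- (a) Include each child independently with probability $q=1/(8Qm\sqrt{kB})$, and take the union of independent sets $G_u$ over the included children.
- (b) Take $G_u$ for a uniform child $u$.
- (c) Take $G_u$ for a uniform flagged child, or the empty set if there is none.
- (d) Take the union of the witnesses of the flagged children.

Let $G_v$ be $v$ with these $k$ sets removed.

Fix a block, a child $u^*$ in it, and $A^*\in\mathcal F(u^*)$. Say that the block *succeeds* if

$$\nu_{j-1}(R)\ge\nu_{j-1}(A^*)-e_{j-1}-\beta.$$

We bound the probability of success in three cases.

*Case 1: $u^*$ is flagged.* If at least $m$ children in the block are flagged, rule (d) gives a value of at least $\gamma m$. It succeeds by (12). Otherwise rule (c) selects $u^*$ with probability at least $1/m$. In both situations, the block succeeds with probability at least

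$$N_{j-1}^{-\alpha}B^{-1/2}/(4m)\ge(BN_{j-1})^{-\alpha}.$$

*Case 2: neither $u^*$ nor $v$ is flagged.* Under rule (a), let $D_u$ be $\nu_{j-1}(G_u)$ if $u$ is included, and zero otherwise. Put $D=\sum_{u\ne u^*}D_u$. By (12) and (13), $|D_u|\le\gamma m$ and

$$\mathbb ED\ge-q\big(3\gamma m\sqrt{kB}+\gamma m\big)\ge-\beta/2.$$

Apply (10) to $Y_u=(\gamma m-D_u)/(2\gamma m)\in[0,1]$ with $z=1/(4Qm)$. It gives $\Pr(D\ge-\beta)\ge1/(13Qm)$. Independently, $u^*$ is included and $G_{u^*}$ achieves the event in (ii) with probability at least $qN_{j-1}^{-\alpha}$. The block thus succeeds with probability at least

$$\frac{N_{j-1}^{-\alpha}B^{-1/2}}{416\sqrt k\,Q^2m^2}\ge(BN_{j-1})^{-\alpha},$$

by (11), provided that $Q\ge416\sqrt k$.

*Case 3: $u^*$ is unflagged and $v$ is flagged.* Rule (b) gives success with probability at least

$$N_{j-1}^{-\alpha}/(4B)\ge(BN_{j-1})^{-\alpha}B^{-1/2}.$$

For sets $A_1,\dots,A_k$ in distinct blocks, $\nu_j(v\setminus\bigcup_iA_i)=\nu_j(v)+\sum_i\nu_{j-1}(A_i)$. So the event in (ii) occurs whenever all blocks succeed. Multiplying the $k$ probabilities proves (ii), since $(BN_{j-1})^k=N_j$ and $B^k=B_{j+1}$.

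*The list.* At the root, $B_{k+1}=N^{1/k}$. One draw, corrected on the decided leaves, is therefore $e_k$-good with probability at least $N^{-1/2-10/k}$. Among $\lceil3N^{1/2+10/k}\rceil$ independent draws, one is $e_k$-good with probability at least $1-e^{-3}>7/8$. For large $Q$, this number of draws is at most $N^{1/2+\delta}$.

Set $\epsilon=e_k\le2k^k\beta$. Accounting for the estimation event, we have shown that $\mathsf K(\mathcal H,n,\epsilon)\le N^{1/2+\delta}$. Since $\tau=O_k(\log Q)$,

$$\frac{\epsilon}{\sqrt{r/n}}\le\frac{16k^k\sqrt{(k+1)\tau}}Q\longrightarrow0\quad\text{as }Q\to\infty. \tag{14}$$

*The partition number.* Suppose that a subclass contains two models, which differ at a leaf $x$. Consider the two distributions whose labels are fair coins away from $x$ and have mean $(1\pm b)/2$ at $x$, where $b=1/(4\sqrt{\Lambda nr})$.

For $\Lambda n$ samples, each has divergence at most $1/16$ from fair-coin labels. By Pinsker's inequality, their total variation distance is at most $2/\sqrt{32}<1/2$. No learner can therefore label $x$ correctly with probability $3/4$ under both.

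A wrong label at $x$ gives excess loss $br=\frac14\sqrt{r/(\Lambda n)}$. By (14), this exceeds $\Lambda\epsilon$ for large $Q$. Only singletons are then $(\Lambda n,\Lambda\epsilon)$-learnable, so $\Pi(\mathcal H,\Lambda n,\Lambda\epsilon)=N$. □

## Appendix D. Parameter selection

We use three classical facts about classes of VC dimension at most $d$.

- For a universal $C_0\ge1$, every $\mu$, and every $u\in(0,1]$, we have $N(u)\le(C_0/u)^d$ [10].
- With probability at least $3/4$, an empirical loss minimizer has excess loss at most $C\min\{1,\sqrt{d/n}\}$ [12], [23].
- For $n\ge d$, with probability at least $7/8$, the empirical disagreement $\hat\Delta$ satisfies $\Delta(g,h)\le2\hat\Delta(g,h)+C(d/n)\log(en/d)$ for all $g,h\in\mathcal H$. This is the relative deviation bound [23] applied to disagreement sets.

### A. Proof of Theorem 4 and Remark 2

*Upper bound.* If $K<2C_0^d$, then $K^{-1/d}\ge1/(2C_0)$, and one empirical minimizer suffices. Otherwise apply Proposition 2 with

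$$r=C_0(2/K)^{1/d},\qquad N_j=(C_0/r_j)^d.$$

Then $2N_0=K$ and $h_j\le3jd$ for $j\ge1$. If $r\le d/n$, take $J=0$, which gives tolerance $r$. If $r>d/n$, take $J=\lceil\log_2\sqrt{nr/d}\rceil$, which gives tolerance at most

$$C\sqrt{rd/n}+CJ^2d/n\le C'\sqrt{rd/n}.$$

In both cases the tolerance is $O(\min\{r,\sqrt{rd/n}\})=O(\epsilon_K)$.

If $\mu$ is unknown, construct the sets $U_j$ and the pieces using the empirical feature distribution of half of the sample. The cardinality bounds still hold. Our choices give $r_J\ge\epsilon_K/2$. Under the stated condition on $\epsilon_K$, the third fact shows that every upper bound on a distance in the proof of Proposition 2 holds for $\mu$ up to a constant factor. Minimize the empirical loss in each piece on the other half of the sample. The total failure probability is at most $1/4$.

*Lower bound.* For an integer $m$, let $\mu$ be uniform on the points $j\mathbf e_i$, where $1\le j\le m$ and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. For $t\in\{1,\dots,m\}^d$, the classifier with $w_i=1/t_i$ labels $j\mathbf e_i$ by $\mathbb 1\{j\ge t_i\}$. Apply Lemma 1 with

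$$\theta_t(j\mathbf e_i)=b\,(1+|j-t_i|)^{-3/4},\qquad b=\min\{1,\sqrt{dm/n}\}.$$

Since $\sum_{z\in\mathbb Z}(1+|z|)^{-3/2}<5$, we have $n\int\theta_t^2d\mu\le5d$. Put $\epsilon=b/m$.

A classifier $g$ is $\epsilon$-good under $P_t$ exactly when $\sum_i\ell_i(t_i)\le d$, where

$$\ell_i(s)=\sum_{j=1}^m(1+|j-s|)^{-3/4}\,\mathbb 1\big\{g(j\mathbf e_i)\ne\mathbb 1\{j\ge s\}\big\}.$$

Two thresholds $s,s'$ with $|s-s'|=D\ge1$ differ at $D$ points. At each of them, $g$ disagrees with one threshold, and both weights are at least $(2D)^{-3/4}$. Hence $\ell_i(s)+\ell_i(s')\ge D^{1/4}/2$. Taking $s'$ to minimize $\ell_i$ gives $\ell_i(s)\ge|s-s'|^{1/4}/4$, and so

$$\sum_se^{-\ell_i(s)}\le C_1:=\sum_{z\in\mathbb Z}e^{-|z|^{1/4}/4}<\infty.$$

Consequently, $g$ is $\epsilon$-good for at most $(eC_1)^d$ values of $t$.

Take $m=\lceil e^{13}C_1K^{1/d}\rceil$. With fair-coin labels, a list of $K$ classifiers contains one that is $\epsilon$-good for a uniform $t$ with probability at most $e^{-12d}$. By Lemma 1, its average success probability under the $P_t$ is at most $(5d+\log2)/(12d)<1/2$. Finally,

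$$\epsilon=\min\{1/m,\sqrt{d/(nm)}\}\ge c\epsilon_K.$$

For Remark 2, scale this distribution to total mass $2\epsilon_0$ and put the remaining mass at the origin with label 0. Do the same to the fair-coin reference distribution in Lemma 1. Then $L^*\le\epsilon_0$. The divergence is multiplied by $2\epsilon_0$, and each excess loss is at least $2\epsilon_0$ times its former value. The argument applies with $n$ replaced by $2\epsilon_0n$ and the tolerance multiplied by $2\epsilon_0$. □

### B. Proof of Corollary 1

Here constants may depend on $p$ and the entropy bounds. Put $r_*=\max\{\epsilon,(n\epsilon^2)^{1/(1-p)}\}$. The claim is that $\log\mathsf K\asymp r_*^{-p}$.

For the lower bound, apply Theorem 1 with $\delta=1/4$ and $r=Cr_*$. A large $C$ ensures the condition on $\epsilon$, and a small $r_*$ ensures the condition on $N$.

For the upper bound, apply Proposition 2 with $r=r_*$, $N_j=\exp(Cr_j^{-p})$, and $J=\lceil\log_2(r_*/\epsilon)\rceil$. If $J=0$, the tolerance is $\epsilon$. Otherwise $n=r_*^{1-p}/\epsilon^2$. Summing the geometric series bounds the tolerance by

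$$\epsilon+C\sqrt{r_*^{1-p}/n}+C\epsilon^{-p}/n\le C'\epsilon.$$

Rescaling $\epsilon$ by a constant completes the proof. □
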